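# πBO versus EI: Doubly Exponential Worst-Case Gaps from Nearly Uniform User Beliefs

Claude

*Autonomous unpublished manuscript*

## Abstract

πBO multiplies the Expected Improvement (EI) acquisition function by a user belief $\pi$ raised to the power $\beta/n$. Its original analysis asserts that the worst-case loss of πBO exceeds that of EI by a factor of at most $(\max\pi/\min\pi)^{\beta/n}$. We show that this inequality is false and determine how far apart the two methods can be. We assume noise-free evaluations, fixed kernel hyperparameters and one random initial point. For the squared exponential kernel and Matérn kernels with $\nu>1$, any fixed small $\varepsilon$ and every large $t$, we construct a high-dimensional compact search space with a Gaussian belief that is arbitrarily close to uniform. On it, EI reaches relative worst-case loss $\varepsilon$ in $t$ evaluations, while the relative loss of πBO stays at least $1/2$ for $\exp(e^{t/20})$ evaluations. Conversely, for every continuous kernel on a compact space, if any strategy reaches relative loss $\varepsilon$ in $t$ evaluations, then πBO reaches $O(\varepsilon)$ after $\beta\log_2(\max\pi/\min\pi)+2\varepsilon^{-3\cdot2^t}$ evaluations. The largest possible slowdown is therefore doubly exponential.

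## 1 Introduction

Users of Bayesian optimization (BO) often have an opinion about where the optimum lies. πBO (Hvarfner et al., 2022) takes this opinion as a density $\pi$ and uses it to reweight the acquisition function, with an exponent that decays over time. It is available in SMAC and HyperMapper, and several later methods build on it (Guay-Hottin et al., 2025; Fehring et al., 2025; Giroux et al., 2026).

Such a user will want to know what supplying a belief can cost, compared with withholding it. Theorem 1 of Hvarfner et al. gives a reassuring answer: the worst-case loss grows by a factor that tends to one, and that is close to one from the start if the belief is nearly uniform. The proof, however, compares two *upper bounds* on the losses. It leaves open that EI is much better than its bound while πBO is not.

We show that this happens, even though the loss is a supremum over a whole ball of objectives. On a suitable search space, EI turns its single random initial point into an efficient randomized search. A very weak belief changes the second evaluation and thereby prevents that search from starting.

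**Our contributions** In the noise-free, fixed-hyperparameter setting of Section 2:

1. We construct search spaces on which standard EI, with a squared exponential or Matérn ($\nu>1$) kernel, carries out an adaptive sparse recovery algorithm (Section 3.1).
2. We prove that on these spaces a nearly uniform Gaussian belief causes a doubly exponential slowdown, however quickly it decays after its first use. Another nearly uniform belief, on a similar space, causes an equally large speedup (Theorem 1).
3. We prove that, up to a constant factor in accuracy, no continuous kernel on a compact space allows more than a doubly exponential gap for such beliefs (Theorem 2).

## 2 Background and Related Work

### 2.1 Black-box Optimization

We minimize $f$ over a compact set $\mathcal X\subset\mathbb R^d$ using exact evaluations. Let $k$ be a continuous kernel with reproducing kernel Hilbert space (RKHS) $\mathcal H$, and write $k_x=k(x,\cdot)$. Following Bull (2011) and Hvarfner et al. (2022), the loss of a possibly randomized strategy $\mathsf S$ after $n$ evaluations is

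$$\mathcal L_n(\mathsf S)=\sup_{\|f\|_{\mathcal H}\le R}\mathbb E\Big[\min_{i\le n}f(x_i)-\min_{\mathcal X}f\Big].$$

Let $\Delta=\max_{x,x'\in\mathcal X}\|k_x-k_{x'}\|$, which we assume is positive. Every strategy has $\mathcal L_n\le R\Delta$, and we call $\mathcal L_n/(R\Delta)$ the *relative loss*.

A *belief* is a continuous positive density $\pi$ on $\mathcal X$. We write $\Lambda_\pi=\max\pi/\min\pi$.

### 2.2 Bayesian Optimization

**Model** The surrogate is a centered Gaussian process with fixed covariance $\sigma^2k$. If $P_n$ is the orthogonal projection onto the span of $k_{x_1},\dots,k_{x_n}$, the posterior has mean $m_n(x)=\langle f,P_nk_x\rangle$ and standard deviation $\sigma s_n(x)$, where $s_n(x)=\|k_x-P_nk_x\|$.

**Acquisition Functions** Let $\Psi(y,s)=\mathbb E(y+sZ)^+$, where $Z$ is standard normal with distribution function $\Phi$. With $f_n^*=\min_{i\le n}f(x_i)$, Expected Improvement (Jones et al., 1998) is $\mathrm{EI}_n(x)=\Psi(f_n^*-m_n(x),\sigma s_n(x))$. The strategy πBO draws $x_1$ from $\pi$ and then selects

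$$x_{n+1}\in\arg\max_{x\in\mathcal X}\ \mathrm{EI}_n(x)\,\pi(x)^{\gamma_n}.$$

Its default schedule is $\gamma_n=\beta/n$. The strategy EI is the case of uniform $\pi$. Theorem 1 of Hvarfner et al. asserts that

$$\mathcal L_n(\pi\mathrm{BO})\le\Lambda_\pi^{\beta/n}\,\mathcal L_n(\mathrm{EI}).\tag{1}$$

They count iterations after the initial design, which shifts $n$ by one and does not matter below. Their notation also lists the data as an argument of the loss, but the defining supremum does not use it.

### 2.3 Related Work

**Guarantees for Belief-Weighted Acquisition** Guay-Hottin et al. (2025) replace the decaying weight by a bounded multiplier. Giroux et al. (2026) show that such a multiplier preserves Bull's bound for EI up to a constant. Fehring et al. (2025) prove asymptotic guarantees for beliefs supplied during the run, and Hennig et al. (2026) study prior-guided best-arm identification. None of these results compares the actual finite-budget losses of weighted and unweighted EI.

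**Negative Results for EI** EI can fail to converge when hyperparameters are estimated (Bull, 2011), and its evaluations need not be dense for very smooth kernels (Yarotsky, 2013). In our examples the hyperparameters are fixed, the objectives lie in the RKHS, and both strategies converge.

**Randomization and Adaptivity** Indyk et al. (2011) locate a dominant coordinate among $D$ with $O(\log\log D)$ adaptive linear measurements, and Price & Woodruff (2013) prove this optimal. Our search procedure adapts the first result. Our Theorem 2 combines the argument of the second with Bull's analysis of EI.

Krieg et al. (2024) bound the gain from randomization in linear approximation problems. Closest to our construction, Krieg (2026) shows that randomized optimization can greatly outperform deterministic optimization on convex symmetric classes, also by searching for large coordinates. We do not claim the existence of such gaps as new. Our task is different because the kernel and both algorithms are prescribed, both algorithms are randomized, and only the search space and a nearly uniform belief may be chosen.

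Making a greedy rule perform another computation has a precedent in the simplex method (Disser & Skutella, 2015). We also use the seed reduction of Newman (1991) and an elementary case of the flat limit of kernel interpolation (Driscoll & Fornberg, 2002).

## 3 Methodology

On a very small domain, a smooth stationary kernel behaves like a model of affine functions $\langle\theta,x\rangle+\text{const}$. The posterior standard deviation becomes proportional to the distance from the affine hull of the evaluated points. We design a finite configuration in this affine model, shrink it, and replace its points by small balls.

### 3.1 Steering Expected Improvement

Every point of the configuration is close to one of the basis vectors $e_1,\dots,e_D$. Approximate minimization therefore amounts to finding a nearly smallest coordinate of $\theta$. A point near $e_i$ can also carry a short *probe* $a$. For random $i$ the coordinate $\theta_i$ is small, so evaluating this point gives a noisy measurement of $\langle\theta,a\rangle$. About $\log\log D$ adaptive measurements suffice to find the coordinate.

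To make EI take these measurements, we include one point for every node of the search's decision tree, with one tree for each random seed. The initial point selects a root. Nodes have small negative inner products with their ancestors, chosen so that the children of the last evaluated node have the largest posterior variance. These children tie exactly in variance, and we tilt them so that the posterior mean selects the correct branch.

### 3.2 Diverting the Search with a Belief

We add a *switch* point, which has a small positive inner product with every tree node, and many orthogonal *decoys*. Unweighted EI passes over the switch. A weak belief centered on the switch makes it the second evaluation. From then on, every unevaluated decoy has larger posterior variance than every tree node, so the run works through the decoys even if the belief is discarded.

### 3.3 Theoretical Analysis

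Complete proofs are in Appendices A–E.

**Theorem 1.** *Let $k$ be an isotropic squared exponential kernel or Matérn kernel with $\nu>1$, with any length scale. Fix $R,\sigma,\beta,\delta>0$, $\varepsilon\in(0,1/2)$, and a schedule with $\gamma_1>0$ and $0\le\gamma_n\le\beta/n$. The following holds for every sufficiently large $t$.*

*(a) There are a dimension $d$, a finite union of closed balls $\mathcal X\subset\mathbb R^d$, and an isotropic Gaussian belief restricted to $\mathcal X$ with $\Lambda_\pi\le1+\delta$, such that*

$$\mathcal L_n(\mathrm{EI})\le\varepsilon R\Delta\quad\text{and}\quad\mathcal L_n(\pi\mathrm{BO})\ge\tfrac12R\Delta\qquad\text{for all }t\le n\le\exp(e^{t/20}).$$

*(b) If $\gamma_n=\beta/n$, there are another such space and a two-valued belief with $\Lambda_\pi=1+\delta$ for which the same holds with EI and πBO exchanged.*

*Both parts hold for every tie-breaking rule, and also if πBO draws $x_1$ uniformly.*

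The converse applies to every continuous kernel and compares πBO with every strategy.

**Theorem 2.** *Let $k$ be a continuous kernel on a compact set $\mathcal X$, and let $0<\varepsilon\le1/32$. Suppose that some strategy, possibly adaptive and randomized, has $\mathcal L_t\le\varepsilon R\Delta$. Then for every belief and every schedule with $0\le\gamma_n\le\beta/n$,*

$$\mathcal L_n(\pi\mathrm{BO})\le K\varepsilon R\Delta\quad\text{for all }n\ge\beta\log_2\Lambda_\pi+2\varepsilon^{-3\cdot2^t},\qquad K=\frac{64(2+\sigma/R)}{\Phi(-R/\sigma)}.$$

Since EI is πBO with a uniform belief, the two theorems match in both directions.

**Corollary 1.** *In the setting of Theorem 1, let $\gamma_n=\beta/n$ and $\varepsilon<1/(2K)$. Let $N^*(t)$ be the largest $n$ for which some compact space, of any dimension, and some belief with $\Lambda_\pi\le1+\delta$ give $\mathcal L_t(\mathrm{EI})\le\varepsilon R\Delta$ and $\mathcal L_n(\pi\mathrm{BO})\ge R\Delta/2$. For large $t$,*

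$$t/20\le\log\log N^*(t)\le t\log2+O(1).$$

*The same bounds hold with EI and πBO exchanged.*

## 4 Results

### 4.1 Robustness of πBO

In Theorem 1(a), the loss of πBO is at least $1/(2\varepsilon)$ times that of EI, while the factor in Eq. (1) is at most $(1+\delta)^{\beta/n}$. So Eq. (1) is false under its own assumptions.

It cannot be repaired by a larger factor depending only on $\Lambda_\pi,\beta,R,\sigma$, or by granting πBO exponentially more evaluations. Faster decay does not help either, since the theorem allows $\gamma_n=0$ for all $n\ge2$.

The $O(\cdot)$ convergence rate that Hvarfner et al. obtain for a fixed problem is unaffected. Their Corollary 1 also claims that the two losses are asymptotically equal on a fixed problem. That claim is deduced from Eq. (1) and thus loses its proof. We do not decide it, because our search space changes with $t$.

### 4.2 Other Prior-Guided Approaches

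With a two-valued belief in place of the Gaussian, Theorem 1(a) holds for *every* nonnegative schedule with $\gamma_1>0$ (Appendix D). Taking $\gamma_n=1$ covers a fixed bounded multiplier of EI, as used by Giroux et al. (2026). This is consistent with their guarantee, which is relative to Bull's bound. It shows that the guarantee cannot be made relative to the actual loss of EI.

## 5 Conclusion and Future Work

A nearly uniform belief can change the worst-case time-to-accuracy of EI doubly exponentially, in either direction. Up to a constant factor in accuracy, it can do no more.

Our search spaces are artificial. They are disconnected, have very high dimension, and are tiny compared with the length scale. The construction also uses exact acquisition maximization and a single initial point. It limits what can be proved about πBO in general and does not predict its behavior on tuning benchmarks. Whether a direct comparison with EI holds on boxes, or under observation noise, remains open.

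## 6 Reproducibility

There are no experiments. The appendices specify the construction and prove all claims, using only textbook facts about probability, information and kernels.

## A The Search Procedure

In Appendices A–D we take $R=1$, since dividing $f$ and $\sigma$ by $R$ changes no decision. Put $\eta=(\varepsilon/7)^2$. Let $D$ be a large even integer and $\mu=D^{-1/8}$. Limits are taken as $D\to\infty$, and implied constants may depend on the fixed parameters of Theorem 1.

**Intervals** Let $\ell_0$ be a small constant and $\ell_{r+1}=\ell_r^{9/8}$. Let $r_*$ be the first index with $\ell_{r_*}<1/D$. The *level-$r$ intervals* are the sets $[c-\ell_r/2,c+\ell_r/2)$ with $c\in(\ell_r/2)\mathbb Z$ that meet $[0,1]$. There are $O(1/\ell_r)$ of them, and each point of $[0,1]$ lies in two.

Let $B$ be the number of level-0 intervals and put $T=10B+2r_*+2$. Then $T\to\infty$. Since $2/\log(9/8)<17$, for large $D$ we have

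$$T\le18\log\log D.\tag{2}$$

**Seeds** A *seed* consists of three independent parts:

- positions $\xi_1,\dots,\xi_D$, a uniform permutation of $1/D,2/D,\dots,1$;
- *carriers* $i_1,\dots,i_T$, drawn without replacement from $\{1,\dots,D/2\}$;
- independent uniform signs $\varsigma_{n,I,j}$, one for each step $n$, interval $I$ and coordinate $j$.

**Probes** At each step $n=2,\dots,T-1$, the procedure picks an interval $I$ of some level $r<r_*$ and uses the probe $a\in\mathbb R^D$ with

$$a_j=A_r\,\varsigma_{n,I,j}\,\lambda_j\,\mathbf 1[\xi_j\in I],\qquad A_r=\ell_r^{-1/4}D^{-1/2}.$$

For an unknown $\theta\in\mathbb R^D$ with $|\theta|\le1$, it receives the *reading*

$$Y_n=\langle\theta,a\rangle+(1-2\eta)(\theta_{i_n}-\theta_{i_1}).$$

Steps come in pairs $(n,n+1)$ on a common interval. The first step of a pair has $\lambda_j=1$. The weights $\lambda_j\in[0,1]$ of the second step are given below.

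**Algorithm 1 (search for a small coordinate).**

1. *Screening.* Use five pairs on each level-0 interval $I$, with second-step weights $\lambda_j=\mathbf 1[\varsigma_{n,I,j}=1]$. A pair gives the estimate $Y_n$ if $|Y_{n+1}|>|Y_n|/2$, and $-Y_n$ otherwise. Select the interval with the smallest median estimate.
2. *Refinement.* For $r=0,\dots,r_*-1$, use one pair on the current interval $I$, with second-step weights $\lambda_j=(\xi_j-\inf I)/\ell_r$. Move to the level-$(r+1)$ interval whose midpoint is nearest to $\inf I+\ell_r|Y_{n+1}/Y_n|$. Read the quotient as zero if $Y_n=0$.
3. *Output.* Return the index $\hat\jmath$ whose position lies in the last interval, or $1$ if there is none.

Ties are broken in a fixed order. No decision changes if the readings are multiplied by a positive number.

**Lemma 1.** *For a suitable $\ell_0=\ell_0(\eta)$ and all large $D$, there is a list of $D^2$ seeds with the following properties.*

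*(i) Every probe has $|a|\le\eta$ and $\|a\|_\infty\le D^{-1/4}$. Probes that differ in seed, step or interval have $|\langle a,a'\rangle|\le\mu$.*

*(ii) For each $|\theta|\le1$, the following holds for all but a fraction $\eta$ of the seeds. All carriers and probes of the seed satisfy $|\theta_{i_n}|\le2\mu$ and $|\langle\theta,a\rangle|\le2\mu$, and*

$$\min(0,\theta_{\hat\jmath})\le\min_j\theta_j+3\eta.\tag{3}$$

*Eq. (3) remains true if each decision uses its own copy of the readings, with every entry perturbed by at most $D^{-2/3}$.*

*Proof.* We first fix $\theta$, draw one random seed, and allow perturbations of size $2D^{-2/3}$. Since $T^2/D\to0$, treating the carriers as independent changes probabilities by $o(1)$. Implied constants in this proof do not depend on $\ell_0$.

We have $\mathbb E\theta_{i_n}^2\le2/D$. A level-$r$ interval contains at most $\ell_rD+1$ positions. Hence, given the position of one coordinate in such an interval, any other specified coordinate lies in it with probability at most $2\ell_r$.

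*Screening.* For a level-0 interval $I$, call a coordinate of largest magnitude in $I$ its *leader*. Let $V_I$ be the leader's value, or $0$ if $I$ has no coordinates. Let $M_I$ be the sum of squares of the other coordinates in $I$. Then

$$M_I^2\le\sum_{j\ne j'}\theta_j^2\theta_{j'}^2\,\mathbf 1[\xi_j,\xi_{j'}\in I],\qquad\text{so}\qquad\mathbb E\sum_IM_I^2\le4\ell_0.$$

Except with probability $O(\ell_0)$, all $M_I$ are below $\eta^2$. In that case every coordinate of magnitude at least $\eta$ leads both of its intervals.

Put $\eta'=\eta/14$, and suppose both readings of a pair are within $A_0\eta'$ of the leader's contribution. If $|V_I|>3\eta'$, the comparison of the readings correctly identifies the leader's random sign, and the estimate is within $A_0\eta'$ of $A_0V_I$. If $|V_I|\le3\eta'$, the estimate is within $7A_0\eta'$ of $A_0V_I$ whatever the comparison gives.

We split the error of a reading into three parts and allow $A_0\eta'/3$ for each.

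- The perturbation is within this allowance for large $D$.
- The term in $\theta_{i_1}$ is common to all readings and exceeds the allowance with probability $O(\ell_0^{1/2})$.
- Given the positions, the remainder has second moment at most $A_0^2M_I+2/D=A_0^2(M_I+2\ell_0^{1/2})$, and remainders of different pairs are independent.

By Chebyshev's inequality, the remainders spoil three of the five pairs of $I$ with conditional probability $O(M_I^3+\ell_0^{3/2})$. Since $M_I\le1$, summing over $I$ and averaging gives $O(\ell_0^{1/2})$.

Outside these events, every median is within $A_0\eta/2$ of $A_0V_I$. If $\min_j\theta_j\le-2\eta$, the selected interval therefore has a leader $J$ with $\theta_J\le\min_j\theta_j+\eta\le-\eta$.

*Refinement.* Fix one of the at most $\eta^{-2}$ coordinates $J$ with $|\theta_J|\ge\eta$, and condition on $\xi_J$. At level $r$, four possible refinement readings involve an interval containing $\xi_J$. For each, $Y_n-a_J\theta_J$ has second moment at most $2\ell_rA_r^2+8/D\le10/D$.

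Put $E_r=A_r\eta\ell_r^{1/8}/20$. Each of these errors exceeds $E_r/2$ with probability $O(\ell_r^{1/4})$, and the perturbation is below $E_r/2$ for large $D$. Except with probability $O(\sum_r\ell_r^{1/4})$, the total errors are thus at most $E_r$ for all such $J$ and all $r$.

On that event, suppose the current interval contains $\xi_J$. Then $|Y_{n+1}/Y_n|$ is within $\ell_r^{1/8}/5$ of $\lambda_J$, so the estimated position is within $\ell_{r+1}/5$ of $\xi_J$. The nearest midpoint is at most $\ell_{r+1}/4$ further away, so the next interval contains $\xi_J$ too. By induction the output is the leader found in screening. This gives Eq. (3) with $2\eta$ in place of $3\eta$. That bound is trivial when $\min_j\theta_j>-2\eta$.

*Small values.* The sum of $\mathbb E\langle\theta,a\rangle^2$ over all possible probes of the seed is at most $2TD^{-1/2}$. The corresponding sum over carriers is at most $2T/D$. So all these values are at most $\mu$ in magnitude with probability $1-o(1)$. We now fix $\ell_0$ so that the total failure probability is at most $\eta/2$ for large $D$, and so that $2\ell_0^{1/2}\le\eta^2$.

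*The list.* Draw $D^2$ independent seeds, and take a $1/D$-net of the unit ball with at most $(3D)^D$ points. By Hoeffding's inequality, a given net point has more than a fraction $\eta$ of failing seeds with probability at most $e^{-\eta^2D^2/2}$. With probability $1-o(1)$, no net point does. Passing from $\theta$ to a nearest net point changes each reading by at most $3/D$, which proves (ii).

For (i), $1/D\le\ell_r\le\ell_0$ gives $A_r\le D^{-1/4}$ and $|a|^2\le2\ell_rDA_r^2\le\eta^2$. Of two different probes, one has signs that are independent of its own magnitudes and of the other probe. Hoeffding's inequality gives $\mathbb P(|\langle a,a'\rangle|>\mu)\le2e^{-D^{1/4}/2}$. A union bound over the polynomially many pairs finishes the proof. ∎

## B Search Space Construction

### B.1 The Affine Model

Let $p_1,\dots,p_n$ be a design in Euclidean space and $\langle\theta,\cdot\rangle$ an objective. Write $\Pi$ for the projection onto the affine hull of the design, and define

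$$s(p)=|p-\Pi p|,\qquad\mathrm{EI}^\circ(p)=\Psi\Big(\min_i\langle\theta,p_i\rangle-\langle\theta,\Pi p\rangle,\ \sigma s(p)\Big).$$

The function $\Psi$ is positively homogeneous and 1-Lipschitz in each argument. It satisfies $\Psi(0,s)=s\,\mathbb EZ^+$ and $\partial_y\Psi=\Phi(y/s)$.

Let $c$ be the centroid of the design, $Q=1+|c|^2$ and $\Gamma(p)=\sum_i\langle p,p_i\rangle$. If $|p|=1$ and the Gram matrix of the design has all eigenvalues at least $1/2$, then

$$0\ \le\ Q-\frac{2\Gamma(p)}n-s(p)^2\ \le\ 2\sum_i\Big(\langle p-c,p_i\rangle+\frac1n\Big)^2.\tag{4}$$

To see this, write $\Pi p-c=\sum_i\chi_ip_i$ with $\sum_i\chi_i=0$. The middle expression equals $|\Pi p-c|^2=\sum_i\chi_i(\langle p-c,p_i\rangle+1/n)$. Now apply Cauchy–Schwarz and $|\chi|^2\le2|\Pi p-c|^2$.

### B.2 The Trees

Put $b=T^{-4}$. By Eq. (2), $\mu$ is eventually smaller than any fixed power of $b$.

For each seed of Lemma 1, build a tree with depths $1,\dots,T$. The root has one child. For $2\le n<T$, a node of depth $n$ has one child for each element $w=(w_2,\dots,w_n)$ of a finite $1/D$-net of the unit sphere in $\mathbb R^{n-1}$. A path determines a run of Algorithm 1, in which any decision due after step $n$ uses the label $w$ in place of $(Y_2,\dots,Y_n)$.

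Give each node $v$ the vector

$$u_v=(1-2\eta)e_{i(v)}+a_v+8b\,e_D\in\mathbb R^D.$$

At depth $n<T$, we take $i(v)=i_n$ and let $a_v$ be the probe of step $n$, with $a_v=0$ at the root. At a leaf, $a_v=0$ and $i(v)=\hat\jmath$, unless $\hat\jmath\in\{i_1,\dots,i_{T-1}\}$, in which case $i(v)=i_T$. So the indices $i(v)$ along a complete path are distinct and include $\hat\jmath$.

Add one new orthonormal direction $g_v$ for every node.

**Lemma 2.** *There are unit vectors $p_v=u_v+z_v$, where $z_v$ is a combination of the new directions of $v$ and its ancestors with a nonzero coefficient on $g_v$, such that*

- *$\langle p_v,p_{v'}\rangle=-2b$ if $v'$ is the parent of $v$;*
- *$\langle p_v,p_{v'}\rangle=-b$ if $v'$ is an earlier ancestor of $v$;*
- *$\langle p_v,p_{v'}\rangle\ge-b/2$ if neither node is an ancestor of the other.*

*Proof.* By Lemma 1(i), for large $D$ all nodes satisfy $|u_v|^2\le1-\eta$ and $\langle u_v,u_{v'}\rangle\ge-2\mu$. Distinct nodes on a common path satisfy $|\langle u_v,u_{v'}\rangle|\le9b$.

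Along a path, subtract the Gram matrix of the $u_v$ from the required Gram matrix. The difference has diagonal entries at least $\eta$ and other entries at most $11b$ in magnitude, so its eigenvalues are at least $\eta/2$. Let the $z_v$ be the rows of its Cholesky factor, written in the directions $g_v$ of the path. Each row depends only on the corresponding leading submatrix, so different paths give consistent definitions.

If neither of $v,v'$ is an ancestor of the other, then $z_v$ and $z_{v'}$ overlap only in the span of the vectors $z$ of their common ancestors. Their projections onto that span have squared length at most $(2/\eta)T(11b)^2=o(b)$. Hence $\langle p_v,p_{v'}\rangle\ge-2\mu-o(b)\ge-b/2$. ∎

Let $N=\lfloor D^{1/8}\rfloor$. Add the switch $q=e_D$ and $N$ decoys $e_j$ with $D/2<j\le D-2$. The definition of $u_v$ gives

$$\langle p_v,e_{i(v)}\rangle\ge1-3\eta,\qquad\langle p_v,e_j\rangle\ge-D^{-1/4}\ \ (j\le D),\qquad7b\le\langle p_v,e_D\rangle\le1-\eta.\tag{5}$$

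Finally, we *tilt* the nodes. If $v$ has label $w$ and its ancestors have untilted vectors $p_1,\dots,p_n$, replace $p_v$ by

$$p_v-\tau\sum_{i=2}^nw_i(p_i-p_1),$$

where $\tau>0$ is chosen small after $D$. Tilting preserves the affine hull of every initial segment of a path.

Call the resulting finite set $\mathcal P$. It is linearly independent and has diameter $\sqrt2+o(1)$. By Eq. (5), each node $v$ lies within $3\sqrt\eta$ of $e_{i(v)}$.

### B.3 EI Follows the Tree

**Lemma 3.** *For all small $\tau$ there is $\zeta_0>0$ such that, for each $|\theta|\le1$, the following holds for all but a fraction $\eta+D^{-1/2}$ of the roots.*

*(i) If the design is a path of $n<T$ nodes starting at the root, every child of its last node exceeds every non-child in $\mathcal P$ in $\mathrm{EI}^\circ$ by more than $\zeta_0$.*

*(ii) If a complete path always moves to a child whose $\mathrm{EI}^\circ$ is within $\zeta_0$ of the best child's, its output satisfies Eq. (3). The path then contains a point of value at most $\min_{j\le D}\theta_j+3\sqrt\eta+4\eta$.*

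*Proof.* Discard the seeds excluded by Lemma 1(ii), applied to the first $D$ coordinates of $\theta$. Also discard those for which the projection of $\theta$ onto the seed's directions $g_v$ has length above $D^{-3/4}$. There are at most $D^{3/2}$ of the latter.

For a remaining seed, let $p_1,\dots,p_n$ be the untilted vectors of a path, with $n<T$. Put $y_i=\langle\theta,p_i-p_1\rangle$ for $2\le i\le n$. Then

$$|y_i-Y_i|\le2D^{-3/4},\qquad|y_i|\le7\mu.\tag{6}$$

(i) First take $\tau=0$. A child has $\Gamma=-(n+1)b$. Every other point has $\Gamma\ge-(n+\frac12)b$:

- A deeper descendant has $\Gamma=-nb$.
- A node off the path with exactly $j<n$ ancestors on it has $\Gamma\ge-(j+1)b-(n-j)b/2$.
- A node on the path has $\Gamma>0$.
- The switch and the decoys have $\Gamma\ge-nD^{-1/4}$.

For a child, the right side of Eq. (4) is at most $32nb^2$. Its value of $s^2$ therefore exceeds that of every non-child by at least $b/n-32nb^2\ge b/(2T)$. Since $s\le2$, the gap in $s$ is at least $b/(8T)$.

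For every point $p$, the coefficients in $\Pi p-c=\sum_i\chi_ip_i$ satisfy $|\chi|\le3$. Eq. (6) then shows that the first argument of $\Psi$ is $O(\mu\sqrt T)=o(b/T)$. So the children lead in $\mathrm{EI}^\circ$ by $\Omega(b/T)$. Tilting changes all values by $O(\tau\sqrt T)$, which proves (i) for small $\tau$ and $\zeta_0$.

(ii) The untilted children have equal norms and equal inner products with the path. They therefore have the same projection onto its affine hull and the same distance $s_0\ge1/2$ from it. The tilt is parallel to the hull, so the child with label $w$ has

$$\mathrm{EI}^\circ=\Psi\big(y_0+\tau\langle w,y\rangle,\ \sigma s_0\big),$$

where $y_0$ does not depend on $w$. The first argument is at most $1$ in magnitude, and on this range $\partial_y\Psi\ge\Phi(-2/\sigma)$.

Choose $\zeta_0\le\Phi(-2/\sigma)\tau D^{-2}$. By the net property, the selected label satisfies $\langle w,y\rangle\ge|y|(1-D^{-2}/2)-D^{-2}$. Since $|y|\le1$,

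$$\big||y|w-y\big|^2=2|y|\big(|y|-\langle w,y\rangle\big)\le3D^{-2}.$$

By Eq. (6), the positive multiple $(|y|+1/D)w$ is within $D^{-2/3}$ of the true readings in every entry. Decisions are invariant under positive scaling, so Lemma 1(ii) gives Eq. (3).

The root has value at most $2\mu+3\sqrt\eta$, and some node on the path has value at most $\theta_{\hat\jmath}+3\sqrt\eta$. Together with Eq. (3), this gives the last claim. ∎

## C From the Affine Model to Standard Kernels

The kernels of Theorem 1 have isotropic spectral measures with finite second moments. After rescaling the inputs, we may assume that this measure has identity covariance.

Let $\mathcal P\subset\mathbb R^d$ be finite and linearly independent. For small $h>0$, let $\mathcal X$ be a union of disjoint closed balls with centers $hp$, $p\in\mathcal P$, and radii in $(0,h^2]$. Write $[x]=p$ when $x$ lies in the ball around $hp$.

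**Lemma 4.** *Given $\zeta>0$, the following holds for all small $h$. We have $|\Delta/h-\operatorname{diam}\mathcal P|\le\zeta$. To every $f$ with $\|f\|_{\mathcal H}\le1$ corresponds a $\theta$ with $|\theta|\le1$ such that, for all $x,x'\in\mathcal X$ and all designs with points in distinct balls,*

$$\Big|\frac{f(x)-f(x')}h-\langle\theta,[x]-[x']\rangle\Big|\le\zeta,\qquad\Big|\frac{\mathrm{EI}_n(x)}h-\mathrm{EI}^\circ([x])\Big|\le\zeta.$$

*Here $\mathrm{EI}^\circ$ uses the design $[x_1],\dots,[x_n]$. Every $\theta$ with $|\theta|\le1$ arises from some such $f$.*

*Proof.* Extend $f$ with the same norm to the RKHS on $\mathbb R^d$. In the spectral representation, $k_x$ is the function $\omega\mapsto e^{\mathrm i\langle\omega,x\rangle}$. By dominated convergence, $k_x=k_0+Ux+o(|x|)$, where $U$ is a linear isometry with range orthogonal to $k_0$. Hence $(k_x-k_{x'})/h\to U([x]-[x'])$ uniformly as $h\to0$.

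Set $\theta=U^*f$. This gives the claims about $\Delta$ and function values, and $f=U\theta$ realizes any prescribed $\theta$.

The range of $P_n$ is spanned by $k_{x_1}$ and the vectors $(k_{x_i}-k_{x_1})/h$. These converge to the linearly independent vectors $k_0$ and $U([x_i]-[x_1])$. So $P_n$ converges in operator norm to the projection onto their span. Applying this to $(k_x-k_{x_1})/h$ gives

$$\frac{s_n(x)}h\to s([x]),\qquad\frac{m_n(x)-f(x_1)}h\to\langle\theta,\Pi[x]-[x_1]\rangle.$$

The convergence is uniform in $f$ and over the balls, and there are finitely many designs in $\mathcal P$. Homogeneity and Lipschitz continuity of $\Psi$ finish the proof. ∎

## D Proof of Theorem 1

Given $t$, let $D$ be the largest even integer not exceeding $\exp(e^{t/18})$. For large $t$, Eq. (2) gives $T\le t$, and $N\ge\exp(e^{t/20})$. Losses are non-increasing in $n$, so it suffices to bound one loss from above at $T$ and the other from below at $N$.

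After $D$, choose $\tau$, then $\zeta\le\min(\zeta_0/2,1/D)$, and then $h$ sufficiently small. Form $\mathcal X$ as in Appendix C. Give the root balls radius $h^2$, and make the others so small that together they hold at most a fraction $1/D$ of the volume. Under any belief with $\Lambda_\pi\le1+\delta$, the point $x_1$ then lies in a root ball with probability $1-o(1)$.

**Part (a): EI succeeds.** Fix $f$ in the unit ball, with corresponding $\theta$. By Lemma 4, each choice of EI maximizes $\mathrm{EI}^\circ$ up to $2\zeta\le\zeta_0$, as long as earlier choices lie in distinct balls.

With probability at least $1-\eta-o(1)$, the initial root is one to which Lemma 3 applies. By induction EI then follows a path to a leaf, and Lemma 3(ii) holds. Every point of $\mathcal P$ has value at least $\min_{j\le D}\theta_j-3\sqrt\eta$. Therefore

$$\mathcal L_T(\mathrm{EI})/h\le6\sqrt\eta+4\eta+\sqrt2\,\eta+o(1)\le7\sqrt\eta=\varepsilon.$$

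Since $\Delta/h=\sqrt2+o(1)$, we obtain $\mathcal L_T(\mathrm{EI})\le\varepsilon\Delta$.

**Part (a): πBO is diverted.** Fix $\rho>0$ with $e^{2\rho}\le1+\delta$ and $\rho\beta\le1/8$. Let

$$\pi(x)\propto\exp\big(-\rho\,|x/h-q|^2/2\big),$$

so that $\Lambda_\pi\le1+\delta$. Take the objective corresponding to $\theta=-e_{D-1}$. By Lemma 3(ii) and Eq. (3), some leaf has output $D-1$. By Eq. (5), the minimum over $\mathcal P$ is at most $-1+3\eta+o(1)$.

The objective is zero at all roots, at the switch and at all decoys. While only these points have been evaluated, $\mathrm{EI}^\circ$ is proportional to $s$. Write $\kappa(p)=\langle p,e_D\rangle$. In the affine model with $\tau=0$, all points are unit vectors, so πBO maximizes the score

$$s(p)^2\,e^{2\gamma_n\rho\kappa(p)}.$$

At $n=1$ the design is a root. The switch has $s^2=2-16b$ and $\kappa=1$. Every other point has $s^2\le2+4b$ and $\kappa\le1-\eta$. Since $\gamma_1\rho\eta>0$ is fixed and $b\to0$, the switch wins strictly.

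Now let $2\le n\le N$, and suppose the design consists of a root, the switch and $n-2$ decoys. Then $1\le Q\le2$. An unevaluated decoy has $\Gamma=\kappa=0$. For it, only two terms on the right of Eq. (4) are nonzero, and its score is at least $Q-O(b^2/n^2)$.

For a tree node, Lemma 2 and Eq. (5) give $\kappa\ge7b$ and

$$\Gamma\ge\kappa-2b-ND^{-1/4}\ge\kappa/2.$$

By Eq. (4), its score is at most

$$(Q-\kappa/n)\,e^{\kappa/(4n)}\le Q\,e^{-\kappa/(4n)}\le Q-b/n.$$

Evaluated points have score zero. So the unevaluated decoys strictly beat all other points.

These are finitely many strict inequalities. They persist for small $\tau$ and, by Lemma 4, for the actual kernel with small $\zeta$ and $h$. A run starting in a root ball thus visits only that ball, the switch ball and decoy balls during its first $N$ evaluations. Consequently

$$\mathcal L_N(\pi\mathrm{BO})\ge(1-3\eta-o(1))\,h\ge\Delta/2.$$

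**Arbitrary schedules.** For the claim in Section 4.2, let $\pi$ be larger by a factor $1+\delta$ on the switch ball and constant elsewhere. The switch again wins at $n=1$. Afterwards its score is zero and all other weights are equal. The preceding comparison therefore applies with $\rho=0$, whatever $\gamma_2,\dots,\gamma_N$ are.

**Part (b).** Replace the switch by $q=(1+20b)e_D$, and first let $\theta=-e_{D-1}$. After a root, the switch has $s^2=2+24b+O(b^2)$, while every other point has $s^2\le2+4b$. So unweighted EI selects it. The later bounds $Q-O(b^2/n^2)$ for decoys and $\Gamma\ge\kappa/2$ for tree nodes still hold. Taking $\rho=0$ above gives $\mathcal L_N(\mathrm{EI})\ge\Delta/2$.

Let $\pi$ be smaller by a factor $1+\delta$ on the switch ball and constant elsewhere. Consider any $\theta$ and a path covered by Lemma 3. Lengthening the switch changes its $\mathrm{EI}^\circ$ by $O(b)=O(T^{-4})$. Its relative weight is at most $(1+\delta)^{-\beta/T}=1-\Omega(1/T)$, and the children's $\mathrm{EI}^\circ$ is bounded below by a positive constant. So πBO does not select the switch before reaching a leaf.

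All other weights are equal, and all roots are equally likely. The argument for EI in part (a) now gives $\mathcal L_T(\pi\mathrm{BO})\le\varepsilon\Delta$. ∎

## E Proof of Theorem 2

Put $\alpha=32\varepsilon\le1$. The next lemma uses the spike-plus-noise distribution and the information recursion of Price & Woodruff (2013).

**Lemma 5.** *Suppose some strategy has $\mathcal L_t\le\varepsilon R\Delta$. Let $z_0,\dots,z_D\in\mathcal X$ be such that each $k_{z_j}$ with $j\ge1$ has distance at least $\alpha\Delta$ from the span of its predecessors. Then $D\le\varepsilon^{-3\cdot2^t}$.*

*Proof.* We may assume $D>4/\alpha^2$. Apply Gram–Schmidt to $k_{z_0},\dots,k_{z_D}$, and let $e_1,\dots,e_D$ be the unit vectors belonging to $z_1,\dots,z_D$. Put

$$\psi_j(x)=\langle e_j,k_x\rangle/\Delta=\langle e_j,k_x-k_{z_0}\rangle/\Delta.$$

Then $\sum_j\psi_j(x)^2\le1$ and $\psi_j(z_j)\ge\alpha$.

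Let $J$ be uniform on $\{1,\dots,D\}$, and let $G$ be an independent standard Gaussian vector in the span of the $e_j$. Run the strategy on

$$f=\frac R2\Big(-e_J+\frac{\alpha}{24\sqrt D}\,G\Big).$$

*Success reveals $J$.* With probability at least $8/9$ we have $\|G\|\le3\sqrt D$. In that case $\|f\|\le R$, and $2f/(R\Delta)$ is uniformly within $\alpha/8$ of $-\psi_J$. Given such an $f$, Markov's inequality shows that the best evaluated point $\hat x$ has regret at most $\alpha R\Delta/8$ with probability at least $3/4$.

Hence $\psi_J(\hat x)\ge\alpha/2$ with probability at least $2/3$. At most $4/\alpha^2$ indices satisfy this inequality at any one point. Let $\mathcal I_n$ be the mutual information between $J$ and the first $n$ observations, given the strategy's internal randomness. Fano's inequality for lists gives

$$\mathcal I_t\ge\tfrac23\log(D\alpha^2/4)-\log2.\tag{7}$$

*Information grows at most exponentially.* Each evaluation is a linear measurement on the span of the $e_j$. Orthonormalize it against the earlier ones; if nothing remains, it gives no information. Otherwise, given the past, it is equivalent to observing

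$$Y=-(24/\alpha)\sqrt D\,v_J+Z,$$

where $v$ is a known unit vector and $Z$ is standard normal and independent of $J$.

By Jensen's inequality, the Kullback–Leibler divergence of $\mathcal N(m,1)$ from the standard Cauchy law is at most $\log(2+m^2)$. Let $(p_j)$ be the current posterior of $J$, and put $c_j=2+(24/\alpha)^2Dv_j^2$. Using the Cauchy law as a reference distribution, the information in $Y$ is at most

$$\sum_jp_j\log c_j\ \le\ \sum_jp_j\log(Dp_j)+\log\Big(\frac1D\sum_jc_j\Big),$$

again by Jensen's inequality. The first term on the right has expectation $\mathcal I_n$. The second equals $\log(2+(24/\alpha)^2)\le2\log(1/\varepsilon)$.

Thus $\mathcal I_{n+1}\le2\mathcal I_n+2\log(1/\varepsilon)$, and so $\mathcal I_t\le2(2^t-1)\log(1/\varepsilon)$. With Eq. (7),

$$D\le2^{3/2}\,\frac4{\alpha^2}\,\varepsilon^{-3(2^t-1)}\le\varepsilon^{-3\cdot2^t}.\qquad∎$$

*Proof of Theorem 2.* We follow the counting argument of Bull (2011). Fix $\|f\|\le R$ and any run of πBO. Since $|f-m_i|\le Rs_i$,

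$$\Phi(-R/\sigma)\,(f_i^*-f(x))^+\ \le\ \mathrm{EI}_i(x)\ \le\ (f_i^*-f(x))^++(R+\sigma)s_i(x).\tag{8}$$

The lower bound follows by restricting the expectation in $\Psi$ to the event $Z\ge R/\sigma$.

At most $\varepsilon^{-3\cdot2^t}$ steps $i$ have $s_i(x_{i+1})\ge\alpha\Delta$. Indeed, the points chosen at those steps, preceded by $x_1$, satisfy the hypothesis of Lemma 5. At most $1/\alpha$ steps improve $f_i^*$ by more than $\alpha R\Delta$, since the total improvement is at most $R\Delta$.

For $n$ as in the theorem, some step $i$ with $\max(1,\beta\log_2\Lambda_\pi)\le i<n$ is therefore of neither kind. At that step $\Lambda_\pi^{\gamma_i}\le2$, so $\mathrm{EI}_i(x^*)\le2\,\mathrm{EI}_i(x_{i+1})$ for a minimizer $x^*$ of $f$. Eq. (8) gives

$$f_n^*-\min f\le f_i^*-\min f\le\frac{2(2R+\sigma)\alpha\Delta}{\Phi(-R/\sigma)}=K\varepsilon R\Delta.\qquad∎$$

*Proof of Corollary 1.* Theorem 1 gives $N^*(t)\ge\exp(e^{t/20})$, since its proof provides the integer horizon $N\ge\exp(e^{t/20})$. As $K\varepsilon<1/2$, Theorem 2 gives $N^*(t)\le\beta\log_2(1+\delta)+2\varepsilon^{-3\cdot2^t}$. Taking logarithms twice gives the claim. With the roles exchanged, use Theorem 1(b) and apply Theorem 2 to the uniform belief. ∎
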